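# Finding by Mixing: Deterministic Linear-Time Clustering in Every Normed Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an unknown ball contains an $\alpha$-fraction of $n$ given points. A random input point lands in it with probability $\alpha$, and many fast clustering algorithms rest on this fact. Without randomness, locating the ball up to a constant factor requires superlinear time in general metric spaces. In normed spaces, linear time was known for $\alpha>1/2$, while the case $\alpha\le 1/2$ remained open.

We settle this case for every norm. Our deterministic algorithm uses $O(n/\alpha)$ vector operations, needs no knowledge of the radius, and has an approximation ratio that depends only on $\alpha$, polynomially. Its main tool is *nearest neighbor mixing*, an averaging step from Byzantine machine learning. For $\ell_p^d$ with $1\le p\le 2$, we also obtain deterministic constant-factor approximations of $k$-median and $k$-means in time $O(ndk^{1+\delta})$, for any fixed $\delta>0$.

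## 1 Introduction

A basic task in clustering is to find a small region holding a sizable share of the data. In *1-center clustering with outliers*, we are given $n$ points and a fraction $\alpha$, and we seek the smallest ball containing $\alpha n$ of the points. Randomness makes this task easy to approximate. It suffices to try $O(1/\alpha)$ random input points as centers. Fast algorithms for $k$-median and $k$-means rely on the same principle [2, 13].

Deterministic algorithms face a harder problem, since the cluster may avoid any small set of points that they choose. The usual remedy is to summarize small groups of points, then summarize the summaries, and so on. Each level moves the points by about the radius of the cluster, so the final error grows with $n$. In general metric spaces, such growth is unavoidable [4, 7, 14].

Narayanan [14] showed that normed spaces behave better. For fixed $\alpha>1/2$, he gave a deterministic constant-factor approximation using $O(n)$ vector operations. For fixed $\alpha\le1/2$, his bound is $O(n\log^{(j)}n)$ for any fixed $j$, where $\log^{(j)}$ is the $j$-times iterated logarithm. This leaves open whether a minority cluster can be found deterministically in linear time.

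**Main result.** We answer this question affirmatively. In any normed space, we compute with $O(n/\alpha)$ operations a list of at most $1/\alpha$ points that approximately locates *every* ball containing $\alpha n$ inputs. The approximation ratio is $(2/\alpha)^{O(1)}$, whatever the number of points and the dimension. The number of operations matches that of the randomized method above.

**Technical contributions.** We build on *nearest neighbor mixing* (NNM), which Allouah et al. [1] introduced as a deterministic substitute for random bucketing in Byzantine learning. NNM replaces a point by the average of its nearest neighbors. Outliers can enter a neighborhood only if they are fairly close, and they then affect the average only in proportion to their number.

The analysis in [1] needs an honest majority, whereas our cluster may be a small minority. We use NNM to compress the input by a factor of four, in such a way that every outlier able to displace the cluster is also absorbed into it. The radius of the cluster then grows only when its mass grows, up to summable errors. Since the mass cannot exceed one, the total loss does not depend on the number of compression rounds.

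**Application to clustering.** Our lists can replace the random samples in the algorithm of Mettu and Plaxton [13]. For each fixed $k$, this yields linear-time constant-factor approximations of $k$-median and $k$-means in every normed space. In Euclidean space, an additional kernel argument makes the ratio independent of $k$, in time $O(ndk^{1+\delta})$.

**Paper outline.** Section 2 states the problem and reviews earlier work. Section 3 presents the compression step, which already answers the question above. Section 4 improves the dependence on $\alpha$. Section 5 treats $k$-median and $k$-means. All proofs are in Appendices A–E.

## 2 Background & Related Work

Let $X$ be a real normed space, and let $B(v,r)$ be the closed ball of center $v$ and radius $r$. An *operation* is a vector addition, a scalar multiplication, a norm evaluation, or an arithmetic operation or comparison on reals and indices. In $\ell_p^d$, an operation takes time $O(d)$. We compute order statistics in linear time [3].

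We work with finite sequences whose entries are points of $X$ or *blanks*. Blanks count toward the length of a sequence but belong to no ball. For a sequence $P$ of length $N$, the *mass* of a ball is
$$\mu_P(v,r):=\frac1N\,\#\{\text{entries of }P\text{ in }B(v,r)\}.$$
The ball is *$\alpha$-heavy* if $\mu_P(v,r)\ge\alpha$. Unless stated otherwise, $0<\alpha\le1$.

**Objective.** We seek a deterministic counterpart of a sample that hits all heavy balls.

**Definition 1 ($(\alpha,\kappa)$-net).** A finite set $L\subset X$ is an *$(\alpha,\kappa)$-net for $P$ at radius $r$* if every $\alpha$-heavy ball $B(v,r)$ satisfies
$$\operatorname{dist}(v,L)\le\kappa r.$$
It is an *$(\alpha,\kappa)$-net* if this holds for all $r\ge0$. We call $\kappa$ the *stretch*.

A standard greedy argument makes any net small.

**Lemma 1.** *From an $(\alpha,\kappa)$-net $L$ for a sequence of length $N$, one can extract an $(\alpha,3\kappa+2)$-net of size at most $1/\alpha$ with $O(|L|(N+|L|))$ operations.*

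The non-blank entries always form an $(\alpha,1)$-net. Lemma 1 therefore gives an $(\alpha,5)$-net of size at most $1/\alpha$ with $O(N^2)$ operations. We call it the *brute-force net*.

**Limits of deterministic clustering.** Chang [4] proved that constant-factor metric 1-median requires polynomially superlinear deterministic time, and Narayanan [14] proved the same for 1-center with outliers. For metric $k$-median, Guha et al. [9] obtain a constant ratio with an overhead $n^\delta$. Costa and Farokhnejad [7] obtain the ratio $O(\log(n/k))$ in time $\tilde O(nk)$. They also show that this running time forces a ratio $\Omega(\log n/(\log k+\log\log n))$. In Euclidean space, deterministic $(1+\varepsilon)$-approximations are known at a cost exponential in $k$ [6].

| Problem | Space | Operations | Ratio | Reference |
|---|---|---|---|---|
| 1-center, fixed $\alpha>1/2$ | normed | $O(n)$ | $O(1)$ | [14] |
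| 1-center, fixed $\alpha>0$ and $j$ | normed | $O(n\log^{(j)}n)$ | $O(1)$ | [14] |
| 1-center, any $\alpha$ | normed | $O(n/\alpha)$ | $(2/\alpha)^{O(1)}$ | Corollary 1 |
| $k$-median | metric | $\tilde O(n^{1+\delta}k)$ | $2^{O(1/\delta)}$ | [9] |
| $k$-median | metric | $\tilde O(nk)$ | $O(\log(n/k))$ | [7] |
| $k$-median, $k$-means | $\ell_p$, $1\le p\le2$ | $O(nk^{1+\delta})$ | $2^{O(1/\delta)}$ | Corollary 2 |

*Table 1: Deterministic algorithms. "1-center" stands for 1-center with outliers.*

**Ideas from earlier work.** The closest work is [14], which already exploits centroids to bypass the metric lower bound. Besides NNM [1], we use several known techniques. Our choice of pivots follows the greedy rule of [12]. Increasing the accuracy as the data shrinks is an idea from deterministic range-space sampling [5], whose cost is exponential in the dimension. Using an expander at each level of a recursion is familiar from linear-time codes [16]. The kernel halving step in Appendix C.2 is that of [11].

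## 3 Compression by Nearest Neighbor Mixing

In this section, we describe a step that shortens a sequence by a factor of four, and we show that it can be repeated with bounded total loss.

### 3.1 Description of the Compression Step

We first treat a single group of points.

> **Algorithm 1:** $\mathrm{Mix}(G,q,h)$
>
> **Input:** a sequence $G=(x_1,\dots,x_s)$, a neighborhood size $q$, an output length $h\le s$.
>
> 1. If $G$ has fewer than $q$ non-blank entries, return $h$ blanks. Otherwise, ignore the blanks in steps 2 and 3.
> 2. For each $i$, let $\mathcal N_i$ index the $q$ entries nearest to $x_i$, itself included. Set $\rho_i:=\max_{j\in\mathcal N_i}\|x_i-x_j\|$.
> 3. Scan the indices by nondecreasing $\rho_i$. If an earlier pivot $p$ satisfies $\|x_i-x_p\|\le3\rho_i$, set $\pi(i):=p$. Otherwise, make $i$ a *pivot* and set $\pi(i):=i$.
> 4. For each pivot $p$, output $\lfloor h\,|\pi^{-1}(p)|/s\rfloor$ copies of
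> $$y_p:=\frac1q\sum_{j\in\mathcal N_p}x_j.$$
> 5. Pad the output with blanks to length $h$.

Algorithm 1 uses $O(s^2)$ operations. Distinct pivots have disjoint neighborhoods, because their distance exceeds the sum of their radii. Hence
$$\rho_{\pi(i)}\le\rho_i,\qquad \|x_i-x_{\pi(i)}\|\le3\rho_i,\qquad \#\{\text{pivots}\}\le s/q.\tag{1}$$

Now let $P$ have length $N$, a power of $4$, and let $0<\varepsilon\le\alpha/50$. Let $h$ be the least power of $4$ with $h\ge2/(\alpha\varepsilon)$. When $N\ge4h$, we define $\mathrm{Step}(P,\alpha,\varepsilon)$ as follows.

1. Place the $8$-regular Margulis–Gabber–Galil expander on the $N$ positions. Let $w$ be the least integer with $3\cdot0.81^w\le\varepsilon^3$.
2. Split the positions into blocks of size $4h$. The *group* of a block lists the entries found at the ends of all walks of length $w$ from the block. It has length $s=4h\cdot8^w$.
3. Apply $\mathrm{Mix}(\cdot,\lceil\alpha s/2\rceil,h)$ to every group and concatenate the outputs.

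The result has length $N/4$. We iterate this step with increasing accuracy:
$$P_0:=P,\qquad P_t:=\mathrm{Step}(P_{t-1},\alpha,\varepsilon_t),\qquad\varepsilon_t:=\frac{\alpha}{50t^2}.\tag{2}$$
We stop at the first index $T$ for which $P_T$ is too short for another step. Note that $T$ depends only on $N$ and $\alpha$.

### 3.2 Analysis of the Compression Step

The next lemma considers a cluster surrounded by a sparsely populated shell.

**Lemma 2.** *Fix $v\in X$, and let $m(R)$ count the entries of $G$ in $B(v,R)$. Suppose that $m(R)\ge q$ and $m(47R)-m(R)<q$. Set $f:=m(5R)-m(R)$. Then, in Algorithm 1, every entry $x_j\in B(v,5R)$ satisfies*
$$\|y_{\pi(j)}-v\|\le\Big(1+\frac{4f}q\Big)R.$$

The same number $f$ governs both the loss and the gain. The radius grows by a factor $1+4f/q$, and the cluster acquires $f$ entries. Mixing is essential here, as the pivot itself may lie at distance $3R$ from $v$ even when $f=1$. The expander transfers this guarantee to the whole sequence.

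**Lemma 3.** *Computing $P'=\mathrm{Step}(P,\alpha,\varepsilon)$ takes $N\varepsilon^{-O(1)}$ operations, and does not increase the fraction of non-blank entries. Moreover, suppose that*
$$\mu_P(v,R)\ge0.9\alpha\qquad\text{and}\qquad\mu_P(v,47R)-\mu_P(v,R)<\alpha/4.$$
*Then, with $\sigma:=\mu_P(v,5R)-\mu_P(v,R)$,*
$$\mu_{P'}\big(v,\,Re^{16(\sigma+\varepsilon)/\alpha}\big)\ge\mu_P(v,R)+\sigma-3\varepsilon.$$

When the shell is not sparse, the analysis can enlarge the ball by a factor $47$ and gain mass $\alpha/4$. In both cases, an increase in radius is paid for by an increase in mass. This gives the following result.

**Proposition 1.** *Consider the iteration (2). The brute-force $(\alpha/2,5)$-net of $P_T$ is an $(\alpha,5e^{17/\alpha})$-net for $P$ of size at most $2/\alpha$. It is computed with $N(2/\alpha)^{O(1)}$ operations.*

For fixed $\alpha$, Proposition 1 already provides constant stretch in linear time.

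## 4 Reducing the Stretch

We now improve the dependence on $\alpha$, in both the stretch and the running time.

### 4.1 Description of the Recursion

Proposition 1 narrows the relevant radii down to $O(\alpha^{-3})$ values, so we may treat one radius at a time. Its stretch is exponential because the neighborhoods keep a mass of $\alpha/2$, even after the cluster has grown much heavier. Algorithm 2 instead hands a cluster to a recursive call as soon as its mass has doubled.

Set $\Gamma:=10^{10}$. Define $\lambda(\alpha):=3$ for $\alpha>1$, and $\lambda(\alpha):=\Gamma(\lambda(2\alpha)+2)$ for $\alpha\le1$.

> **Algorithm 2:** $\mathrm{Cover}(P,\alpha,r)$
>
> 1. If $\alpha>1$, return $\emptyset$. Otherwise, let $P_0$ be a copy of $P$, and set $L:=\emptyset$ and $\Delta:=\Gamma(\lambda(2\alpha)+1)r$.
> 2. For $t=0,\dots,T$:
>    - Compute $L_t:=\mathrm{Cover}(P_t,2\alpha,\Gamma r)$.
>    - For each $c\in L_t$ in turn, if $B(c,\Delta)$ is $\alpha$-heavy for the current $P_t$, add $c$ to $L$ and turn all entries of this ball into blanks.
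>    - If $t<T$, set $P_{t+1}:=\mathrm{Step}(P_t,\alpha,\varepsilon_{t+1})$.
> 3. Add the brute-force $(\alpha/2,5)$-net of $P_T$ to $L$, and return $L$.

### 4.2 Analysis of the Recursion

Algorithm 2 loses a constant factor per doubling of the mass, so its stretch is polynomial. Preceding it with a few cheap rounds of compression gives our main theorem.

**Theorem 1.** *Given $n$ points in any normed space and $0<\alpha\le1$, a deterministic algorithm computes an $(\alpha,(2/\alpha)^{O(1)})$-net of size at most $1/\alpha$ with $O(n/\alpha)$ operations. The hidden constants are absolute.*

A norm has *negative type* if the kernel $e^{-t\|x-y\|}$ is positive semidefinite for all $t>0$. This holds for $\ell_p$ with $1\le p\le2$ [15]. For such norms, a kernel method can replace Algorithm 2, once Proposition 1 has supplied the radii.

**Theorem 2.** *If the norm has negative type and $0<\delta\le1$, a deterministic algorithm computes an $(\alpha,2^{O(1/\delta)})$-net of size at most $1/\alpha$ with $O(n\alpha^{-1-\delta})$ operations.*

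**Corollary 1.** *In every normed space, 1-center with outliers has a deterministic $(2/\alpha)^{O(1)}$-approximation using $O(n/\alpha)$ operations. For norms of negative type, it has a deterministic $2^{O(1/\delta)}$-approximation using $O(n\alpha^{-1-\delta})$ operations.*

**Remark 1.** For fixed $\alpha<1$, the linear dependence on $n$ is optimal. Suppose that an algorithm sees only distinct points and leaves $\alpha n\ge2$ inputs unread. The unread inputs may all coincide, away from its output. The optimal radius is then zero, and no ball of radius zero around the output is heavy.

## 5 Clustering Extension

For $z\in\{1,2\}$ and a set $C\subset X$ of at most $k\le n$ centers, let
$$\operatorname{cost}(C):=\sum_{i=1}^n\operatorname{dist}(x_i,C)^z.$$
Minimizing this cost is the $k$-median problem for $z=1$, and the $k$-means problem for $z=2$.

We follow the successive sampling scheme of [13], with nets in place of samples. In each round, we compute a net of the remaining points with $\alpha=1/(4k)$, and we assign to it the quarter of those points that are closest. This moves the input onto $O(k\log(2n))$ locations, which we cluster with a known algorithm.

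**Corollary 2.** *Both $k$-median and $k$-means admit the following deterministic algorithms.*

1. *In every normed space, a $(2k)^{O(1)}$-approximation using $O(nk)+k^2\log^{O(1)}n$ operations.*
2. *In $\ell_p^d$ with $1\le p\le2$, and for every fixed $0<\delta\le1$, a $2^{O(1/\delta)}$-approximation running in time $O(ndk^{1+\delta})$.*

For fixed $k$, the first item is impossible in general metric spaces [7]. To the best of our knowledge, the second is the first deterministic algorithm for these problems with a ratio independent of $n$, $d$ and $k$ and a running time of the form $nd\cdot\mathrm{poly}(k)$.

## 6 Conclusion and Future Work

Nearest neighbor mixing lets a deterministic algorithm locate all heavy balls of a normed space in linear time. We have not optimized the constants, which are far too large for practical use, and our bounds count exact real operations. Two questions remain. For general norms, we do not know whether the stretch can be made independent of $\alpha$ in linear time. For Euclidean space, we do not know whether a constant ratio is possible without the factor $k^\delta$.

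## References

[1] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[3] M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 1973.

[4] C.-L. Chang. Metric 1-median selection: Query complexity vs. approximation ratio. *ACM Trans. Comput. Theory*, 2018.

[5] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 1996.

[6] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. Deterministic clustering in high dimensional spaces: Sketches and approximation. *FOCS*, 2023.

[7] M. Costa and E. Farokhnejad. Deterministic k-median clustering in near-optimal time. *ICALP*, 2025.

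[8] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.

[9] S. Guha, A. Meyerson, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams: Theory and practice. *IEEE Trans. Knowl. Data Eng.*, 2003.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 2006.

[11] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

[12] R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[13] R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.

[14] S. Narayanan. Deterministic O(1)-approximation algorithms to 1-center clustering with outliers. *APPROX*, 2018.

[15] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

[16] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 1996.

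---

## Organization of the Appendix

Appendix A proves Lemma 1. Appendix B analyzes the compression step. Appendix C constructs nets at a given radius. Appendix D proves Theorems 1 and 2. Appendix E proves the two corollaries. In Appendices B and C, the length $N$ of the input is a power of $4$.

## A Proof of Lemma 1: Pruning a Net

Let $q:=\lceil\alpha N\rceil$. If there are fewer than $q$ non-blank entries, no ball is heavy and we return $\emptyset$. Otherwise, for each $c\in L$, find its $q$ nearest entries, and let $\rho(c)$ be the largest of their distances to $c$. Scan $L$ by nondecreasing $\rho$. Keep $c$ if its $q$ entries are disjoint from those of all points kept so far. We keep at most $N/q\le1/\alpha$ points, within the stated number of operations.

Let $B(v,r)$ be $\alpha$-heavy, and let $c\in L$ satisfy $\|c-v\|\le\kappa r$. Then $\rho(c)\le(\kappa+1)r$. Some kept point $c'$, possibly $c$ itself, shares an entry with $c$ and has $\rho(c')\le\rho(c)$. Hence $\|c'-v\|\le2\rho(c)+\kappa r\le(3\kappa+2)r$. ∎

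## B Analysis of the Compression Step

### B.1 Proof of Lemma 2

Write $d_i:=\|x_i-v\|$. As $B(v,R)$ contains at least $q$ entries, every non-blank entry satisfies
$$\rho_i\le d_i+R.\tag{3}$$
If $d_i\le23R$, the neighborhood $\mathcal N_i$ therefore lies in $B(v,47R)$. Fewer than $q$ entries of this ball are outside $B(v,R)$, so $\mathcal N_i$ meets $B(v,R)$. Thus
$$d_i\le23R\quad\Longrightarrow\quad d_i\le\rho_i+R.\tag{4}$$
By (1) and (3), we have $d_{\pi(j)}\le d_j+3\rho_j\le4d_j+3R$. Thus
$$d_j\le5R\quad\Longrightarrow\quad d_{\pi(j)}\le23R.\tag{5}$$

Choose an entry $x_{j_0}\in B(v,R)$, and let $p:=\pi(j_0)$. By (1) and (3), $\rho_p\le2R$. By (5) and (4), $d_p\le3R$.

Now let $x_j\in B(v,5R)$ and $i:=\pi(j)$. By (5) and (4), $d_i\le\rho_i+R$. Suppose that $\rho_i>2R$. Then $i$ is scanned after $p$, and
$$\|x_i-x_p\|\le d_i+d_p\le\rho_i+4R<3\rho_i.$$
This contradicts the fact that $i$ is a pivot. Hence $\rho_i\le2R$ and $d_i\le3R$, so $\mathcal N_i$ lies in $B(v,5R)$. In particular, at most $f$ of its entries are outside $B(v,R)$. By convexity of the norm,
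$$\|y_i-v\|\le\frac1q\sum_{l\in\mathcal N_i}d_l\le R+\frac fq\cdot4R.\qquad∎$$

### B.2 Proof of Lemma 3

We use the following fact [10, Section 8]. For every perfect square $N$, the Margulis–Gabber–Galil graph is an $8$-regular multigraph on $N$ vertices, whose neighbors are computable with $O(1)$ operations. Its normalized adjacency matrix $M$ has norm at most $5\sqrt2/8<0.9$ on vectors of mean zero.

**Cost.** Both $h$ and $8^w$ are $\varepsilon^{-O(1)}$. There are $N/(4h)$ groups, each costing $O(s^2)$ operations, for a total of $N\varepsilon^{-O(1)}$.

**Sampling.** Let $u\in\{0,1\}^N$ indicate a set of positions, and let $\bar u$ be its mean. The fraction $u_G$ of a group $G$ coming from this set is the average of $M^wu$ over the corresponding block.

Since $M$ is doubly stochastic, the average of $u_G$ over all groups is $\bar u$. Algorithm 1 does not increase the fraction of non-blank entries, so neither does Step.

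By Jensen's inequality, the average of $(u_G-\bar u)^2$ is at most
$$\frac1N\big\|M^w(u-\bar u\mathbf 1)\big\|_2^2\le0.81^w\le\frac{\varepsilon^3}3.$$
Hence $|u_G-\bar u|>\varepsilon$ for at most an $\varepsilon/3$ fraction of the groups. Call $G$ *good* if $|\mu_G(v,aR)-\mu_P(v,aR)|\le\varepsilon$ for each $a\in\{1,5,47\}$. At least a $1-\varepsilon$ fraction of the groups are good.

**Good groups.** Recall that $q=\lceil\alpha s/2\rceil$ and $\varepsilon\le\alpha/50$. In the notation of Lemma 2, a good group satisfies
$$\frac{m(R)}s\ge0.9\alpha-\varepsilon\ge\frac\alpha2,\qquad\frac{m(47R)-m(R)}s<\frac\alpha4+2\varepsilon<\frac\alpha2.$$
Lemma 2 therefore applies, and
$$1+\frac{4f}q\le1+\frac{8(\sigma+2\varepsilon)}\alpha\le e^{16(\sigma+\varepsilon)/\alpha}.$$
Let $R':=Re^{16(\sigma+\varepsilon)/\alpha}$. At least a $\mu_P(v,5R)-\varepsilon$ fraction of the group is assigned to pivots $p$ with $y_p\in B(v,R')$. Rounding loses less than one copy per pivot. By (1), this is at most a fraction $s/(qh)\le\varepsilon$ of the output. Averaging over the groups gives
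$$\mu_{P'}(v,R')\ge(1-\varepsilon)\big(\mu_P(v,5R)-2\varepsilon\big)\ge\mu_P(v,R)+\sigma-3\varepsilon.\qquad∎$$

### B.3 Proof of Proposition 1

Fix an $\alpha$-heavy ball $B(v,r)$ for $P$. Set $e_t:=\varepsilon_1+\dots+\varepsilon_t$, so that $e_0=0$ and $e_t\le\pi^2\alpha/300<\alpha/30$. Call a number $g\ge0$ a *witness at time $t$* if
$$\mu_{P_t}\big(v,\,re^{16(g+e_t)/\alpha}\big)\ge\alpha+g-3e_t.\tag{6}$$
The right-hand side is at least $0.9\alpha+g$. Hence every witness satisfies $g\le1$, and its ball is $0.9\alpha$-heavy. The number $0$ is a witness at time $0$.

**Lemma 4.** *Let $g$ be a witness at time $t<T$. Then $g+\alpha/4$ is a witness at time $t$, or $g+\sigma$ is a witness at time $t+1$ for some $0\le\sigma\le\alpha/4$.*

*Proof.* Let $R$ be the radius in (6). If $\mu_{P_t}(v,47R)-\mu_{P_t}(v,R)\ge\alpha/4$, the first alternative holds because $e^4>47$. Otherwise, Lemma 3 with $\varepsilon=\varepsilon_{t+1}$ gives the second. ∎

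As witnesses are at most $1$, the first alternative can occur only finitely often. We therefore reach a witness at time $T$. Its ball is $\alpha/2$-heavy for $P_T$ and has radius at most $re^{17/\alpha}$. The brute-force net thus contains a point within $5e^{17/\alpha}r$ of $v$.

By Lemma 3, the total cost of the steps is
$$\sum_{t\ge1}N4^{1-t}(50t^2/\alpha)^{O(1)}=N(2/\alpha)^{O(1)}.$$
The sequence $P_T$ has length $N4^{-T}$. By the stopping rule, this length is also $O((T+1)^2/\alpha^2)$. Multiplying the two bounds shows that the brute-force net costs $O(N/\alpha^2)$ operations. ∎

## C Nets at a Given Radius

### C.1 Arbitrary Norms

**Lemma 5.** *For $r>0$, Algorithm 2 returns an $(\alpha,\lambda(\alpha))$-net at radius $r$, of size at most $3/\alpha$, using $N(2/\alpha)^{O(1)}$ operations. Moreover, $\lambda(\alpha)\le3(2/\alpha)^{35}$.*

*Proof.* We argue by induction on the depth of the recursion. When the mass parameter exceeds $1$, no ball is heavy, and the empty set is a valid net.

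**Size and cost.** Each point added in step 2 lowers the fraction of non-blank entries by at least $\alpha$. This fraction never increases, by Lemma 3. Step 2 thus adds at most $1/\alpha$ points, and step 3 adds at most $2/\alpha$.

The lengths of the sequences $P_t$ sum to at most $4N/3$. Apart from the recursive calls, the work is that of Proposition 1, plus $O(1/\alpha)$ operations per entry of each $P_t$. The worst-case cost $\tau(\alpha)$ per input entry therefore satisfies
$$\tau(\alpha)\le\tfrac43\tau(2\alpha)+(2/\alpha)^{O(1)}.$$
The depth is at most $\log_2(2/\alpha)$, so $\tau(\alpha)=(2/\alpha)^{O(1)}$. The bound on $\lambda$ follows from $\lambda(\alpha)\le2\Gamma\lambda(2\alpha)$ and $2\Gamma<2^{35}$.

**Stretch.** Let $B(v,r)$ be $\alpha$-heavy. Suppose, for contradiction, that the output satisfies
$$\operatorname{dist}(v,L)>\lambda(\alpha)r=\Delta+\Gamma r.$$
Then no entry of $B(v,\Gamma r)$ is ever turned into a blank in step 2.

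Furthermore, $\mu_{P_t}(v,\Gamma r)<2\alpha$ for all $t$. Otherwise, by induction, some $c\in L_t$ lies within $\lambda(2\alpha)\Gamma r$ of $v$. The ball $B(c,\Delta)$ contains $B(v,\Gamma r)$, so it is heavy when $c$ is examined. Then $c\in L$, contrary to our assumption.

Consider a witness $g\le1.35\alpha$ in the sense of (6). Its radius is at most $re^{16(1.35+1/30)}<\Gamma r$, so it remains a witness after blanking. Its ball has mass below $2\alpha$, so $0.9\alpha+g<2\alpha$, that is, $g<1.1\alpha$. Lemma 4, applied to $P_t$ after blanking, then produces another witness that is at most $1.35\alpha$.

Starting from $g=0$, we thus reach such a witness at time $T$. Hence $B(v,\Gamma r)$ is $\alpha/2$-heavy for $P_T$. Step 3 adds a point within $5\Gamma r\le\lambda(\alpha)r$ of $v$, a contradiction. ∎

### C.2 Norms of Negative Type

**Lemma 6.** *If the norm has negative type and $r>0$, one can compute an $(\alpha,15)$-net at radius $r$, of size $O(\alpha^{-2})$, using $N(2/\alpha)^{O(1)}$ operations.*

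*Proof.* Set $a:=\lceil\log_2(4/\alpha)\rceil$ and $\eta:=\alpha2^{-a}/4$. Then $\eta\ge\alpha^2/32$ and $4^{-a}\le\eta$. The kernel
$$K(x,y):=\Big(1+\frac{\|x-y\|}r\Big)^{-a}=\frac1{(a-1)!}\int_0^\infty t^{a-1}e^{-t}e^{-t\|x-y\|/r}\,dt$$
is positive semidefinite. Hence $K(x,y)=\langle\phi(x),\phi(y)\rangle$ for unit vectors $\phi(x)$ in a Hilbert space. Map blanks to $0$, and let $\bar\phi_P$ be the average of $\phi$ over a sequence $P$. Since $K\ge0$, any two values of $\phi$ are at squared distance at most $2$.

**Halving.** Given a group of even length $s$, pair up its entries and process the pairs in order. From each pair, keep one entry $x$ and drop the other entry $x'$. Choose them so that $\phi(x)-\phi(x')$ has nonpositive inner product with the sum of the previous differences. This takes $O(s^2)$ kernel evaluations. The final sum has squared norm at most $s$, so the average of $\phi$ over the group changes by at most $s^{-1/2}$.

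In round $t\ge1$, split the current sequence into groups of length $s_t$ and halve each of them, where $s_t$ is the least power of $2$ with $s_t\ge4t^4/\eta^2$. Stop when the sequence is shorter than the next group length, and call the result $Q$. Then
$$\|\bar\phi_Q-\bar\phi_P\|\le\sum_{t\ge1}\frac\eta{2t^2}\le\eta.$$
The number of kernel evaluations is $O(\sum_tN2^{-t}s_t)=O(N/\eta^2)$. By the stopping rule, the squared length of $Q$ is also $O(N/\eta^2)$. We return the brute-force $(\eta,5)$-net of $Q$.

**Stretch.** If $B(v,r)$ is $\alpha$-heavy for $P$, then $\langle\bar\phi_P,\phi(v)\rangle\ge\alpha2^{-a}=4\eta$. An entry outside $B(v,3r)$ has kernel value at most $4^{-a}\le\eta$ with $v$. Therefore
$$3\eta\le\langle\bar\phi_Q,\phi(v)\rangle\le\mu_Q(v,3r)+\eta.$$
Thus $B(v,3r)$ is $\eta$-heavy for $Q$, and the output has a point within $15r$ of $v$. ∎

## D Proof of Theorems 1 and 2

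### D.1 Proof Overview

We first obtain a net for all radii at once, and then reduce the running time.

We may assume $\alpha\ge1/n$, as smaller values define the same heavy balls. Pad the input with blanks to a length $N<4n$ that is a power of $4$, and replace $\alpha$ by the power of $1/4$ in $(\alpha/16,\alpha/4]$. Heavy balls remain heavy. One application of Lemma 1 at the end restores the required size, with $O(n/\alpha)$ operations and a constant loss in stretch. We therefore assume that $N$ and $1/\alpha$ are powers of $4$.

### D.2 Handling All Radii

**Lemma 7.** *There is an absolute integer $c_0\ge1$ such that $O(N\alpha^{-c_0})$ operations suffice to compute an $(\alpha,\kappa_1(\alpha))$-net of size at most $1/\alpha$. Here $\kappa_1(\alpha)=O(\alpha^{-35})$ in general, and $\kappa_1(\alpha)=92$ for norms of negative type.*

*Proof.* Let $L_0$ be the net of Proposition 1, with stretch $\kappa_0:=5e^{17/\alpha}$. For each $c\in L_0$, consider the distances from $c$ to the non-blank entries, and select those whose rank is a multiple of $\lceil\alpha N\rceil$. For each selected distance $u>0$, put the numbers $u2^{-j}$ with $0\le j\le28/\alpha$ into a set $\mathcal R$. Then $|\mathcal R|=O(\alpha^{-3})$.

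Let $B(v,r)$ be $\alpha$-heavy. We claim that $\operatorname{dist}(v,L_0)\le3r$, or $\mathcal R$ meets $[r,2r]$. Indeed, take $c\in L_0$ with $D:=\|c-v\|\le\kappa_0r$, and suppose that $D>3r$. In particular, $r>0$. At least $\lceil\alpha N\rceil$ of the distances from $c$ lie in $[D-r,D+r]$. Their ranks are consecutive, so one of them, say $u$, is selected. The claim follows from
$$2r\le u\le(\kappa_0+1)r\le2^{28/\alpha}r.$$

Apply Lemma 5, or Lemma 6, at every radius in $\mathcal R$, and let $\kappa\ge3$ be the stretch of that lemma. If $r'\in[r,2r]$, then $B(v,r')$ is also heavy. The union of $L_0$ and the resulting nets is therefore an $(\alpha,2\kappa)$-net, of size polynomial in $1/\alpha$. Lemma 1 turns it into an $(\alpha,6\kappa+2)$-net of size at most $1/\alpha$. ∎

### D.3 Reducing the Running Time

Let $W\ge16^{c_0}$ be a power of $4$. We define a procedure $\mathrm{Fast}(P,\alpha,j)$ by recursion on $j$.

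If $j=0$, apply Lemma 7. Otherwise, set $s:=4W/\alpha$ and $q:=2W$. If $N<s$, return the brute-force net. If $N\ge s$, proceed as follows.

1. Split $P$ into disjoint groups of length $s$, and compute the pivots and the assignment $\pi$ of Algorithm 1 in each group. A group with fewer than $q$ non-blank entries has no pivots.
2. Replace each group by $\lceil|\pi^{-1}(p)|/q\rceil$ copies of $x_p$ for each pivot $p$. By (1), this gives at most $2s/q=4/\alpha$ entries, which we pad to exactly $4/\alpha$. The concatenation $P'$ has length $N/W$.
3. Compute $\mathrm{Fast}(P',\alpha/4,j-1)$, and prune the result against $P$ using Lemma 1.

**Stretch.** Let $B(v,r)$ be $\alpha$-heavy for $P$. The groups containing fewer than $q$ entries of this ball account for at most $qN/s=\alpha N/2$ of its entries. Each of its other entries has $\rho_i\le2r$, and is assigned to a pivot in $B(v,7r)$ by (1). Hence
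$$\mu_{P'}(v,7r)\ge\frac{\alpha N/(2q)}{N/W}=\frac\alpha4.$$
An $(\alpha/4,\kappa)$-net for $P'$ is thus an $(\alpha,7\kappa)$-net for $P$. After pruning, its stretch is $21\kappa+2\le23\kappa$. Overall, the stretch is at most $23^j\kappa_1(\alpha4^{-j})$.

**Cost.** The work at depth $i<j$ is $O(NW^{-i}\cdot W4^i/\alpha)$, which sums to $O(NW/\alpha)$. Take
$$j:=\Big\lceil\frac{2c_0\log(1/\alpha)}{\log W}\Big\rceil.$$
Since $4^{c_0}\le W^{1/2}$, the call to Lemma 7 costs
$$O\big(NW^{-j}(4^j/\alpha)^{c_0}\big)=O\big(NW^{-j/2}\alpha^{-c_0}\big)=O(N).$$

**Final step.** For Theorem 1, take $W=16^{c_0}$. Then $j=\log_4(1/\alpha)$, the cost is $O(N/\alpha)$, and the stretch is $23^j\cdot O(\alpha^{-70})=O(\alpha^{-73})$.

For Theorem 2, let $W$ be the least power of $4$ with $W\ge\max\{16^{c_0},\alpha^{-\delta}\}$. Then $j\le\lceil2c_0/\delta\rceil$, the cost is $O(N\alpha^{-1-\delta})$, and the stretch is $92\cdot23^j=2^{O(1/\delta)}$. ∎

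## E Proof of the Corollaries

### E.1 Proof of Corollary 1

Compute an $(\alpha,\kappa)$-net using Theorem 1 or 2. For each of its points, find the distance to the $\lceil\alpha n\rceil$-th nearest input, and return the smallest ball so obtained. This takes $O(n/\alpha)$ further operations. Every $\alpha$-heavy ball $B(v,r)$ is contained in $B(c,(\kappa+1)r)$ for some net point $c$. The ratio is therefore at most $\kappa+1$. ∎

### E.2 Proof of Corollary 2

Let $\kappa\ge1$ be the stretch given by Theorem 1 or 2 for $\alpha=1/(4k)$. Fix any set $C^*$ of at most $k$ centers. Let $d_1\ge\dots\ge d_n$ be the distances from the inputs to $C^*$.

**Building a summary.** Suppose that $n_i\ge1$ points remain in round $i$, with $n_0=n$. Compute an $(\alpha,\kappa)$-net $L_i$ for them. Remove the $\lceil n_i/4\rceil$ points closest to $L_i$, and map each removed point $x$ to a nearest point $\psi(x)\in L_i$. The sizes $n_i$ decrease geometrically. All rounds together thus take $O(nk)$ or $O(nk^{1+\delta})$ operations, and $\psi$ has $O(k\log(2n))$ distinct values.

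Let $r_i:=d_{\lceil n_i/2\rceil}$. More than $n_i/2$ of the remaining points lie in the balls of radius $r_i$ around $C^*$. Those balls that are not $\alpha$-heavy contain at most $n_i/4$ points in total. Hence more than $n_i/4$ points are within $(\kappa+1)r_i$ of $L_i$, and so is every removed point. As $r_i\le d_{\lceil l/2\rceil}$ whenever $n_{i+1}<l\le n_i$, we obtain
$$\sum_x\|x-\psi(x)\|^z\le(\kappa+1)^z\sum_{l=1}^nd_{\lceil l/2\rceil}^z\le2(\kappa+1)^z\operatorname{cost}(C^*).\tag{7}$$

**Clustering the summary.** We use the deterministic algorithm of [12]. On a weighted metric with $m$ points, it approximates $k$-median and $k$-means, with centers among these points, within an absolute constant $A$. Its running time is $O(m^2)$, up to factors polylogarithmic in $m$, the total weight, and the ratio between the largest and smallest nonzero distances.

We first make this last ratio polynomial in $n$. If the summary has at most $k$ distinct points, we return them. Otherwise, farthest-point traversal [8] finds $k$ centers of covering radius $b>0$, and $k+1$ points at mutual distances at least $b$. The optimal cost of the summary then lies between $(b/2)^z$ and $nb^z$.

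Clamp all nonzero distances to the interval $[b/n,\,2Anb]$. The result is a metric. Its optimum is still at most $nb^z$, and exceeds the previous optimum by at most $b^z$. An $A$-approximate solution uses no distance that was reduced, since one such distance would cost more than $Anb^z$. We thus obtain a constant-factor solution $C$ for the summary with $k^2\log^{O(1)}n$ operations. For fixed $\delta$ and $k\le n$, this is $O(nk^{1+\delta})$.

**Final step.** Restricting the centers to points of the summary loses a factor of at most $2^z$. By Minkowski's inequality and (7), the $z$-th roots of the costs of any set of centers on the input and on the summary differ by at most $2(\kappa+1)\operatorname{cost}(C^*)^{1/z}$. Applying this to both $C^*$ and $C$ gives
$$\operatorname{cost}(C)=O(\kappa^z)\operatorname{cost}(C^*).$$
Substituting the stretch of Theorem 1 or Theorem 2 proves the two statements. ∎
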